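\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ov}{\overline}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\newcommand{\step}[1]{\par\medskip\noindent{\it #1}\par\smallskip}

\begin{document}

\title{\bf Controls imposed in a smooth interior subdomain
determine the shape of a planar domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Dirichlet heat equation on a bounded Lipschitz domain
$\Omega\subset\R^n$, controlled in a smooth connected open set $\omega$ with
$\ov\omega\subset\Omega$. Assume that $n=2$, or that $n\ge3$ and
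$\partial\omega$ satisfies a generic curvature condition at one point. Let
cooling in $\omega$ be switched on and off by one fixed, universal signal on
$\R^+$. We prove that the temperature at a single unknown point, produced by
an unknown nonnegative nonzero initial state, determines $(\Omega,\omega)$ up
to congruence among such pairs in $\R^n$. The optimal times of a control
problem of Wang and Xu also determine the pair. Both statements fail when
$\omega=\Omega$. They follow from a rigidity theorem for operators that
intertwine the Laplacians and the characteristic functions of two control
regions. Without the curvature condition, the first statement is false in
dimensions $3$ and $16$.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^n$, $n\ge2$, be a bounded Lipschitz domain, and let
$\chi_\omega$ be the characteristic function of a nonempty open set
$\omega\subset\Omega$. We consider the equation
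\begin{equation}\label{state}
\left\{\begin{array}{ll}
\partial_ty-\Delta y+v(t)\chi_\omega y=\chi_\omega u&\mbox{in }\Omega\times\R^+,\\
y=0&\mbox{on }\partial\Omega\times\R^+,\\
y(\cdot,0)=y_0\in L^2(\Omega).
\end{array}\right.
\end{equation}
Here $u$ is a source, and the scalar $v(t)\in[0,1]$ is a rate of cooling.
Write $A$ for $-\Delta$ with the Dirichlet condition,
$\lambda_1<\lambda_2\le\cdots$ for its eigenvalues, and $\{\xi_i\}$ for a
real orthonormal basis of eigenfunctions with $\xi_1>0$. In this basis,
(\ref{state}) is described by the numbers
$$\lambda_i\qquad\mbox{and}\qquad b_{ij}=\langle\chi_\omega\xi_i,\xi_j\rangle .$$

Wang and Xu \cite{WX} studied the following problem, in which $v=0$. Given
$m\ge2$, $k\ge1$ and $\bar a_1,\dots,\bar a_k>0$, put
$\cS_m=\{\xi_1,\dots,\xi_m\}^\perp$ and consider
$$(\cP)\qquad\inf\Big\{t\ge0\ \Big|\ y(t)\in\cS_m,\quad
u=\sum_{j=1}^k\alpha_j(\cdot)\xi_j,\quad|\alpha_j(\cdot)|\le\bar a_j\Big\}.$$
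For $\omega=\Omega$, they showed that optimal controls may fail to exist or
to be bang-bang. They obtained both properties when
$\lambda_1,\dots,\lambda_m$ are simple and the relevant $b_{ij}$ are nonzero.
They also showed that, if $\Omega\setminus\ov\omega\neq\varnothing$, all
$b_{ij}$ become nonzero after a generic small ball is added to $\omega$. The
advantage of a proper subset thus lies in the matrix $(b_{ij})$, which is the
identity when $\omega=\Omega$.

We ask how much this matrix contains. {\it For the proper subsets described
below, the numbers $\lambda_i$ and $b_{ij}$ retain the whole geometry of
$\Omega$ and $\omega$, and a single scalar experiment suffices to identify it.}

We call $(\Omega,\omega)$ {\it admissible} if $\omega$ is connected, is of
class $C^\infty$, and satisfies $\ov\omega\subset\Omega$. A {\it congruence}
between $(\Omega,\omega)$ and $(\Omega',\omega')$ is an isometry $\gamma$ of
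$\R^n$ with $\gamma\Omega=\Omega'$ and $\gamma\omega=\omega'$. A {\it symmetry}
is a congruence of a pair with itself. When $n\ge3$ we need the following
condition, which is open and dense (Remark~\ref{generic}).
\begin{itemize}
\item {\bf (G)} At some point of $\partial\omega$, the principal curvatures
$\kappa_1,\dots,\kappa_{n-1}$ are nonzero and distinct, their differentials
are linearly independent, and $e_i\kappa_i\neq0$ for each $i$. Here
$e_i\kappa_i$ is the derivative of $\kappa_i$ along its own unit principal
direction $e_i$.
\end{itemize}

Our results can be summarized as follows. Let $(\Omega,\omega)$ be
admissible, and suppose that $n=2$ or that (G) holds.

$(a)$ There is a signal $v^*:\R^+\to\{0,1\}$, the same for all pairs, with
the following property. If $u=0$, $v=v^*$ and $0\ne y_0\ge0$, then the
function $t\mapsto y(x_0,t)$ determines $(\Omega,\omega)$ up to congruence
among the admissible pairs in $\R^n$. Neither $y_0$ nor $x_0\in\Omega$ needs
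to be known (Theorem~\ref{record}).

$(b)$ The pair is determined in the same sense by the numbers $\lambda_i$ and
$b_{ij}$, and also by the collection of all optimal times of $(\cP)$
(Theorem~\ref{times}).

$(c)$ Let $(\cQ)$ be Problem $(\cP)$ with a measurable $v:\R^+\to[0,1]$ as an
additional control. If the pair has no symmetry other than the identity, then
$(\cQ)$ always has optimal controls. Multiple eigenvalues and vanishing
$b_{ij}$ are allowed (Theorem~\ref{exist}).

All three statements fail for $\omega=\Omega$ (Section 2). All three follow
from the rigidity result Theorem~\ref{main}. Statements $(a)$ and $(b)$
concern uniqueness from exact data; we prove no stability estimate.

We now describe the closest earlier work. The eigenvalues alone do not
determine a planar domain \cite{GWW}. Arendt \cite{Ar} and Arendt and Kennedy
\cite{AK} obtained congruence from an invertible operator that intertwines
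two Laplacians and preserves order, or disjointness of supports. In
\cite{Dr}, the latter result is used to determine a domain from its spectrum
and a nonlinear interaction of its modes. Those hypotheses involve all
subsets of the domain. In Theorem~\ref{main} the operator respects only one
subset, and it need not be invertible. Belishev \cite{Be} recovered a manifold
from the unitary class of its minimal Laplacian under a geometric simplicity
assumption. Our Lemma~\ref{wave} is the basic device of his boundary control
method (see also \cite{KKL}), but our planar result needs no such assumption.
Helin, Lassas and Oksanen \cite{HLO} studied identification from one specially
designed source, with the response observed along the boundary. In $(a)$ both
the input and the output are scalar. The idea of a universal input comes from
systems theory \cite{Su}.

\section{Studies of the case $\omega=\Omega$}

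\begin{Theorem}\label{whole}
Suppose that the control region is the whole domain.

$(i)$ Let $\Omega$ and $\Omega'$ have the same first eigenvalue, and let
$x_0\in\Omega$, $x_0'\in\Omega'$. There are positive initial states such that
$y(x_0,\cdot)=y'(x_0',\cdot)$ for $u=0$ and every $v$.

$(ii)$ There are two non-congruent planar polygons for which the optimal
times of $(\cP)$ agree, as functions of $m$, $k$, $\{\bar a_j\}$ and the
coefficients $\langle y_0,\xi_i\rangle$.

$(iii)$ If $k<m$ and $\langle y_0,\xi_m\rangle\ne0$, then no control in
$(\cQ)$ reaches $\cS_m$.
\end{Theorem}

\begin{proof}
For $y_0=\xi_1/\xi_1(x_0)$ we have
$y(x_0,t)=\exp(-\lambda_1t-\int_0^tv)$, which gives $(i)$. Since
$b_{ij}=\delta_{ij}$, the optimal times depend on the domain only through its
eigenvalues. The isospectral polygons of \cite{GWW} therefore give $(ii)$. In
$(iii)$, as in \cite{WX}, the coefficient
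$\langle y(t),\xi_m\rangle=\exp(-\lambda_mt-\int_0^tv)\langle y_0,\xi_m\rangle$
never vanishes.
\end{proof}

\section{Studies of intertwiners when $\omega$ is a proper subset}

Let $(\Omega,\omega)$ and $(\Omega',\omega')$ be admissible pairs in the same
space $\R^n$. A prime marks an object of the second pair, and $L^2$ spaces
are complex. An {\it intertwiner} is a bounded linear operator
$T:L^2(\Omega')\to L^2(\Omega)$ such that
$$Te^{-tA'}=e^{-tA}T\quad(t>0),\qquad T\chi_{\omega'}=\chi_\omega T .$$

\begin{Theorem}\label{main}
Suppose that $n=2$ or that $\omega$ satisfies {\rm(G)}. If there is an
intertwiner $T\neq0$, then the two admissible pairs are congruent. Moreover,
unless $n=2$ and $(\Omega,\omega)$ is invariant under all rotations about a
point, there are a finite set $\Lambda$ of congruences and constants
$c_\gamma\ne0$ such that
\begin{equation}\label{form}
Tf=\sum_{\gamma\in\Lambda}c_\gamma\,f\circ\gamma
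\qquad\mbox{for all }f\in L^2(\Omega').
\end{equation}
\end{Theorem}

The proof uses four lemmas. Throughout, $T\ne0$ is a fixed intertwiner. Its
adjoint is an intertwiner in the other direction, and
$T\varphi(A')=\varphi(A)T$ for bounded Borel functions $\varphi$. Some
eigenfunction is mapped by $T$ to a nonzero eigenfunction, which is real
analytic. The same is true of $T^*$. Hence
\begin{equation}\label{nonzero}
\chi_OT\ne0\quad\mbox{and}\quad T\chi_{O'}\neq0
\qquad\mbox{for all nonempty open }O\subset\Omega,\ O'\subset\Omega'.
\end{equation}

Bounded real functions $\phi$ on $\Omega$ and $\phi'$ on $\Omega'$ are called
{\it matched} if $T\phi'=\phi T$ as operators. Matched pairs form an algebra
that is closed under bounded pointwise limits. It is therefore closed under
composition with bounded Borel functions.

Let $d$ be the distance defined by lengths of paths in $\Omega$. Since
$\Omega$ is Lipschitz, $d$ is comparable to the Euclidean distance. It extends
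to $\ov\Omega$, where any two points are joined by a shortest path.

\begin{Lemma}\label{wave}
$(i)$ Let $O\subset\Omega$ and $O'\subset\Omega'$ be open sets, not both
empty, with matched characteristic functions. Then both are nonempty, and
$d(\cdot,O)$, $d'(\cdot,O')$ are matched.

$(ii)$ Let $\phi\in C(\ov\Omega)$ and $\phi'\in C(\ov{\Omega'})$ be matched.
Then they have the same range. For each $c$ in this range, the distances to
$\{\phi=c\}$ and to $\{\phi'=c\}$ are matched.
\end{Lemma}

\begin{proof}
$(i)$ Both sets are nonempty by (\ref{nonzero}). For $r>0$ put
$O_r=\{x\in\Omega\mid d(x,O)<r\}$. We claim that
\begin{equation}\label{span}
L^2(O_r)=\ov{\rm span}\,\{\cos(t\sqrt A)f\mid f\in L^2(O),\ |t|<r\}.
\end{equation}
Finite speed of propagation gives the inclusion $\supset$. If $g$ is
orthogonal to the right side, then the wave $\cos(t\sqrt A)g$ vanishes on
$O\times(-r,r)$. The Holmgren--John theorem (\cite{Jo}; see also \cite{KKL})
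says that such a wave vanishes wherever $d(x,O)+|t|<r$. Thus $g=0$ in $O_r$,
which proves (\ref{span}).

By (\ref{span}), $T$ maps $L^2(O_r')$ into $L^2(O_r)$, and $T^*$ maps
$L^2(O_r)$ into $L^2(O'_r)$. So $\chi_{O_r}$ and $\chi_{O_r'}$ are matched.
It remains to write $d(\cdot,O)=\int_0^\infty(1-\chi_{O_r})\,dr$.

$(ii)$ Apply $(i)$ to $\{|\phi-c|<\eta\}$ and $\{|\phi'-c|<\eta\}$, and let
$\eta\to0$.
\end{proof}

Put $\Sigma=\partial\omega$. By Lemma~\ref{wave}, the signed distance
$s=d(\cdot,\omega)-d(\cdot,\Omega\setminus\ov\omega)$ is matched with its
counterpart in $\Omega'$. Let $\nu$ be the outer unit normal of $\omega$, and
let $K=d\nu$, whose eigenvalues are the principal curvatures. Fix a small
$\e>0$. For both pairs we use the coordinates
$$x=\sigma+s\nu(\sigma),\qquad\sigma\in\Sigma,\quad s\in I=(-\e,\e),$$
in the collar $\{|s|<\e\}$. Set
$$\rho=\det(1+sK),\qquad\ell=\log\rho,\qquad M=(1+sK)^{-2}.$$
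The map $f\mapsto\rho^{1/2}f$ identifies $L^2$ of the collar with
$L^2(I)\otimes L^2(\Sigma)$. It transforms
$\Delta=\rho^{-1}\partial_s\rho\,\partial_s+\rho^{-1}\dv\rho M\nabla$ into
$\partial_s^2+L_s$, where
\begin{equation}\label{L}
L_sh=\dv(M\nabla h)-\Big(\tfrac12\dv(M\nabla\ell)
+\tfrac14\langle M\nabla\ell,\nabla\ell\rangle
+\tfrac12\partial_s^2\ell+\tfrac14(\partial_s\ell)^2\Big)h .
\end{equation}
Here $\dv$ and $\nabla$ are those of $\Sigma$. This transformation is familiar
from the theory of curved waveguides \cite{ES}. The coefficients of $L_s$ are
polynomials in $s$, with smooth coefficients, divided by powers of $\rho$.

\begin{Lemma}\label{collar}
On the collars, $T=1\otimes T_0$ with a bounded operator
$T_0:L^2(\Sigma')\to L^2(\Sigma)$. This operator maps $C^\infty(\Sigma')$
continuously into $C^\infty(\Sigma)$, and
\begin{equation}\label{TL}
T_0L_s'h=L_sT_0h\qquad\mbox{for all }h\in C^\infty(\Sigma'),\ s\in I .
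\end{equation}
\end{Lemma}

\begin{proof}
The operator $T$ commutes with functions of $s$, and it maps $D(A'^j)$ into
$D(A^j)$ for all $j$. So it maps smooth functions with compact support in one
collar to such functions in the other. On these functions it commutes with
$[\Delta,s]=2\partial_s$.

Let $h\in C^\infty(\Sigma')$. Commutation with functions of $s$ gives
$T(\beta\otimes h)=\beta(s)\tilde h(s,\sigma)$ for all
$\beta\in C_c^\infty(I)$, where $\tilde h$ is smooth and does not depend on
$\beta$. Commutation with $\partial_s$ gives $\partial_s\tilde h=0$. Define
$T_0h=\tilde h$. Then $\|T_0\|\le\|T\|$, and continuity on $C^\infty$ follows
from the closed graph theorem. Finally, $T\Delta=\Delta T$ gives (\ref{TL}).
\end{proof}

For $\sigma\in\Sigma$, let $S(\sigma)\subset\Sigma'$ be the support of the
distribution $h\mapsto(T_0h)(\sigma)$.

\begin{Lemma}\label{local}
Let $U\subset\Sigma$ be nonempty, open and connected. Let $g_1,\dots,g_q$ be
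diffeomorphisms of $U$ onto disjoint open subsets of $\Sigma'$. Suppose that
$S(\sigma)\subset\{g_1\sigma,\dots,g_q\sigma\}$ for all $\sigma\in U$. Then
(\ref{form}) holds on $O=U\times(-\e,0)\subset\omega$, with $c_\gamma\ne0$
and a nonempty finite set $\Lambda$ of isometries of $\R^n$ that map $O$ into
$\omega'$.
\end{Lemma}

\begin{proof}
The operator $h\mapsto T_0(h\circ g_a^{-1})|_U$ on $C_c^\infty(U)$ does not
increase supports. By Peetre's theorem \cite{Pe}, such an operator is locally
a differential operator. It is locally bounded in $L^2$, so its order is
zero. Hence on $O$ we have $Tf=\sum_ac_a\cdot(f\circ\gamma_a)$, where the
$c_a$ are smooth and $\gamma_a(\sigma,s)=(g_a\sigma,s)$.

We now argue as in \cite{Ar,AK}. The sets $\gamma_aO$ are disjoint, so
$$\Delta\big(c_a\cdot(f\circ\gamma_a)\big)=c_a\cdot(\Delta f)\circ\gamma_a
\qquad\mbox{for all }f\in C_c^\infty(\gamma_aO).$$
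Compare the coefficients of the derivatives of $f$. The terms of order zero
show that $c_a$ is harmonic. Discard the indices with $c_a\equiv0$; by
(\ref{nonzero}), some index remains. For each remaining index, $c_a\neq0$ on
a dense set, and the terms of order two show that $D\gamma_a$ is orthogonal.
Thus $\gamma_a$ is the restriction of an isometry of $\R^n$. The terms of
order one then give $\nabla c_a=0$.
\end{proof}

\begin{Lemma}\label{global}
Assume the conclusion of Lemma~\ref{local}.

$(i)$ Each $\gamma\in\Lambda$ maps $\omega$ onto $\omega'$, and
$\phi'\circ\gamma=\phi$ on $\ov\omega$ for all matched continuous functions.

$(ii)$ If the maps $\gamma_1^{-1}\gamma_2$, with
$\gamma_1,\gamma_2\in\Lambda$, generate a finite group, then each
$\gamma\in\Lambda$ is a congruence, and (\ref{form}) holds on $\Omega$.
\end{Lemma}

\begin{proof}
$(i)$ Let $W_0$ be the component of
$\Omega\cap\bigcap_{\gamma\in\Lambda}\gamma^{-1}\Omega'$ that contains $O$.
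For an eigenfunction $f$, both sides of (\ref{form}) are analytic in $W_0$,
so they agree there. By density, (\ref{form}) holds on $W_0$ for all $f$. For
matched continuous functions this gives
$$\sum_{\gamma\in\Lambda}c_\gamma(\phi'\circ\gamma-\phi)\,f\circ\gamma=0
\quad\mbox{in }W_0 .$$
The points $\gamma x$ are distinct for $x$ in a dense open set. Hence
$\phi'\circ\gamma=\phi$ in $W_0$.

Apply this to the signed distances. Each $\gamma\in\Lambda$ then maps
$\ov\omega\cap W_0$ into the compact set $\ov{\omega'}\subset\Omega'$.
Consequently $\ov\omega\cap W_0$ is closed in $\ov\omega$. It is also open in
$\ov\omega$, so $\ov\omega\subset W_0$. It follows that
$\gamma\omega\subset\omega'$ and $\gamma\Sigma\subset\Sigma'$. Since
$\omega'$ is connected, $\gamma\omega=\omega'$.

$(ii)$ Move the second pair so that $\omega'=\omega$ and the identity belongs
to $\Lambda$. Then $\Lambda$ generates a finite group $\Gamma$ that preserves
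$\omega$. Let $W$ be the component of
$\bigcap_{\gamma\in\Gamma}\gamma(\Omega\cap\Omega')$ that contains $\omega$.
It is $\Gamma$-invariant. A Lipschitz domain is the interior of its closure,
so the same is true of $W$. Formula (\ref{form}) holds on $W\subset W_0$.
Since $T$ commutes with $\chi_\omega$, taking adjoints gives
$T^*f=\sum\bar c_\gamma f\circ\gamma^{-1}$ on $\omega$. This formula also
extends to $W$ by analyticity. We must show that $W=\Omega=\Omega'$.

Let $z\in\partial W$ be fixed by no element of $\Gamma$ other than the
identity. We claim that
\begin{equation}\label{bdry}
z\in\partial\Omega\cap\partial\Omega' .
\end{equation}
Put $X=\Gamma z\cap\partial\Omega$ and $X'=\Gamma z\cap\partial\Omega'$. These
sets are not both empty, for otherwise $z\in W$. Let $x\in X$ and
$\gamma\in\Lambda$, and suppose that $\gamma x\in\Omega'$. Choose
$f\in C_c^\infty(\Omega')$ equal to $1$ at $\gamma x$ and to $0$ at the other
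points of $\Gamma z$. The function $Tf$ belongs to every $D(A^j)$. Since
$\Omega$ is Lipschitz, $Tf$ is continuous on $\ov\Omega$ and vanishes on
$\partial\Omega$. But (\ref{form}) gives $Tf(x)=c_\gamma\ne0$. Hence
$\Lambda X\subset X'$. The same argument for $T^*$ gives
$\Lambda^{-1}X'\subset X$. As $\Lambda$ contains the identity, $X=X'$, and
this set is $\Gamma$-invariant. This proves (\ref{bdry}).

Suppose that $W\ne\Omega$. Let $N$ be the union of those fixed point sets of
elements of $\Gamma$ that have codimension at least two. It contains the
intersection of any two distinct reflecting hyperplanes. The set
$\Omega\setminus N$ is connected and meets $W$. It is not contained in $W$,
because $W$ is the interior of $\ov W$. So there is a point
$z\in\partial W\cap(\Omega\setminus N)$. By (\ref{bdry}), $z$ lies on a
reflecting hyperplane, and it lies in no other fixed point set.

Take a small ball about $z$ in $\Omega$, and cut it along this hyperplane. By
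(\ref{bdry}), neither open half meets $\partial W$. One half meets $W$, so it
lies in $W$. By reflection, the other half does too. Thus $z$ is interior to
$\ov W$, so $z\in W$, a contradiction. Hence $W=\Omega$, and in the same way
$W=\Omega'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
There are four steps.

\step{Step 1. The theorem holds if $\omega$ satisfies {\rm(G)}.}

Let $\kappa:\Sigma\to\R^{n-1}$ list the principal curvatures in increasing
order. Let $U\subset\Sigma$ be a nonempty open set on which the requirements
of (G) hold and $\kappa$ is a diffeomorphism onto its image. We claim that
\begin{equation}\label{support}
S(\sigma)\subset\{\sigma'\in\Sigma'\mid\kappa'(\sigma')=\kappa(\sigma)\}
\qquad\mbox{for all }\sigma\in U .
\end{equation}
To prove this, we continue (\ref{TL}) to complex $s$ and compare
singularities. For $h\in C^\infty(\Sigma')$, put
$$R(h)=\{s\in\mathbb C\mid\det(1+sK'(\sigma'))=0
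\mbox{ for some }\sigma'\in\supp h\}.$$
This is a closed subset of $\R$ that does not contain $0$, so
$\mathbb C\setminus R(h)$ is connected. On this set, $s\mapsto L_s'h$ is
holomorphic with values in $C^\infty(\Sigma')$. By Lemma~\ref{collar},
$s\mapsto(T_0L'_sh)(\sigma)$ is holomorphic there, and on $I$ it agrees with
the rational function $s\mapsto(L_sT_0h)(\sigma)$. All poles of this rational
function therefore lie in $R(h)$.

Now fix $\sigma\in U$ and an index $i$, and write $p_j=1+s\kappa_j$. On $U$,
$$M=\sum_jp_j^{-2}e_j\otimes e_j,\qquad
\nabla\ell=\sum_js\,p_j^{-1}\nabla\kappa_j .$$
As $s\to-1/\kappa_i(\sigma)$, only $p_i$ tends to zero at $\sigma$, and
\begin{align*}
\dv(M\nabla\ell)&=-3s^2(e_i\kappa_i)^2p_i^{-4}+O(p_i^{-3}),\\
\langle M\nabla\ell,\nabla\ell\rangle&=s^2(e_i\kappa_i)^2p_i^{-4}+O(p_i^{-3}).
\end{align*}
The other terms of (\ref{L}) are $O(p_i^{-3})$. Hence
$$(L_sT_0h)(\sigma)=\frac{5s^2(e_i\kappa_i)^2}{4\,p_i^4}\,(T_0h)(\sigma)
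+O(p_i^{-3}).$$
By (G), it follows that $(T_0h)(\sigma)=0$ unless
$-1/\kappa_i(\sigma)\in R(h)$ for every $i$.

Suppose that $\kappa'(\sigma')\ne\kappa(\sigma)$. The $n-1$ numbers
$\kappa_i(\sigma)$ are distinct, so one of them is not a principal curvature
of $\Sigma'$ anywhere near $\sigma'$. Thus $(T_0h)(\sigma)=0$ for all $h$
supported near $\sigma'$. This proves (\ref{support}).

The map $\kappa'$ is continuous on the compact set $\Sigma'$, and it is smooth
on the preimage of the open set $\kappa(U)$. By Sard's theorem, it has a
regular value in $\kappa(U)$. The preimage of a small ball $Y$ about this
value is a finite disjoint union of open sets, each mapped diffeomorphically
onto $Y$. Shrink $U$ so that $\kappa(U)=Y$. By (\ref{support}),
Lemma~\ref{local} applies.

The isometries that preserve $\omega$ form a compact group, and they preserve
$\kappa$. Since $\kappa$ is injective on $U$, such an isometry close to the
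identity fixes an open piece of $\Sigma$ together with its normals. It is then
the identity. So the group is finite, and Lemma~\ref{global} gives the
conclusion.

\step{Step 2. The remaining planar case: matched distance functions.}

Let $n=2$. If $\omega'$ satisfies (G), apply Step 1 to $T^*$. Otherwise we may
assume that neither set satisfies (G). Then the derivative of $\kappa^2$
vanishes identically, so every component of $\Sigma$ is a circle. The same
holds for $\Sigma'$. Formula (\ref{L}) becomes
$$L_s=(1+s\kappa)^{-2}L_0,\qquad L_0=\partial_\sigma^2+\kappa^2/4 .$$
On each circle, $L_0$ has the nonzero eigenvalues $\kappa^2(1/4-j^2)$,
$j\in\mathbb Z$. So $L_0$ and $L_0'$ are invertible, and (\ref{TL}) gives
$T_0(1+s\kappa')^{-2}=(1+s\kappa)^{-2}T_0$. It follows that
$\varphi(\kappa)\beta(s)$ and $\varphi(\kappa')\beta(s)$, extended by zero,
are matched for all real $\varphi$ and all real $\beta\in C_c(I)$.

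The outer circle $\Sigma_0$ is the only component of $\Sigma$ with
$\kappa>0$. By Lemma~\ref{wave}$(ii)$, the two outer circles have the same
radius $r$. Move the pairs so that $\Sigma_0=\Sigma_0'=\{|x|=r\}$. The same
lemma shows that the distances to $\Sigma_0$, and to each of the circles
$\{|x|=r\pm\e/2\}$, are matched. Comparing the last two distances decides
whether $|x|>r$. Hence the function
$$\delta(x)={\rm sgn}(|x|-r)\,d(x,\Sigma_0)$$
is matched with its counterpart. The numbers
$R_\pm=\max_{\ov\Omega}(\pm\delta)$ are thus the same for both pairs, and
$$\psi_\pm=d(\cdot,\{\pm\delta=R_\pm\}),\qquad
\psi_0=d(\cdot,\Sigma\setminus\Sigma_0)$$
are matched with their counterparts. The sets $\Sigma\setminus\Sigma_0$ and
$\Sigma'\setminus\Sigma_0$ are both empty or both nonempty. In the first case
we omit $\psi_0$.

\step{Step 3. The theorem holds if one of these functions, for either pair,
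is not constant on $\Sigma_0$.}

Let $\psi,\psi'$ be the matched functions in question. Almost every level set
of a Lipschitz function on a circle is finite. So we can choose $c$ such that
$Z=\Sigma_0\cap\{\psi=c\}$ and $Z'=\Sigma_0\cap\{\psi'=c\}$ are finite and not
both empty. Apply Lemma~\ref{wave}$(ii)$ to $|\delta|+|\psi-c|$. Both sets are
then nonempty, and $\theta=d(\cdot,Z)$, $\theta'=d'(\cdot,Z')$ are matched.

By Lemma~\ref{collar} and continuity in $s$, the operator $T_0$ intertwines
the restrictions of $\theta'$ and $\theta$ to $\Sigma'$ and $\Sigma$. Hence
$S(\sigma)\subset\Sigma'\cap\{\theta'=\theta(\sigma)\}$. Let $U$ be a short
open arc of $\Sigma_0$ with an endpoint in $Z$. For $\sigma\in U$, this level
set consists of two points near each point of $Z'$, and each of them depends
diffeomorphically on $\sigma$. So Lemma~\ref{local} applies. By
Lemma~\ref{global}$(i)$, each $\gamma\in\Lambda$ belongs to $O(2)$ and maps
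$Z$ onto $Z'$. The stabilizer of $Z$ in $O(2)$ is finite, so
Lemma~\ref{global}$(ii)$ gives the conclusion.

\step{Step 4. Otherwise the two pairs coincide and are rotation invariant.}

The minimum of $\psi_\pm$ on $\Sigma_0$ is $R_\pm$, so now $\psi_\pm=R_\pm$ on
$\Sigma_0$. From every $\sigma\in\Sigma_0$ there start two paths in
$\ov\Omega$, of lengths $R_+$ and $R_-$, which realize the distance from
$\Sigma_0$ to their endpoints. They leave $\Sigma_0$ radially, one outwards
and one inwards, and they are straight until they meet $\partial\Omega$.

The polar angle is locally Lipschitz along $\partial\Omega\setminus\{0\}$. A
Lipschitz function of one variable maps null sets, and the set where its
derivative vanishes, to null sets. So for almost every $\sigma$, the open ray
from $0$ through $\sigma$ meets $\partial\Omega$ only at points where
$\partial\Omega$ has a tangent transversal to the ray. A shortest path that
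arrives along the ray cannot continue past such a point $b$. Indeed, near $b$
the set $\ov\Omega$ agrees with a half-plane up to an error $o(|x-b|)$. The
path would have to turn by an angle bounded away from zero, and cutting the
corner would shorten it.

Therefore $\ov\Omega$ contains the set
$\{\max(r-R_-,0)\le|x|\le r+R_+\}$. By the definition of $R_\pm$, it is also
contained in this set. The same holds for $\ov{\Omega'}$. Thus
$\Omega=\Omega'$ is a disc or an annulus centered at $0$.

If $\Sigma=\Sigma_0$, then $\omega=\omega'=\{|x|<r\}$. Otherwise $\psi_0$
equals a constant $c$ on $\Sigma_0$. By Lemma~\ref{wave}$(ii)$, applied to
$|\delta|+|\psi_0-c|$, the constant is the same for both pairs. The set
$\Sigma\setminus\Sigma_0$ lies in $\{|x|\le r-c\}$ and is at distance $c$ from
every point of $\Sigma_0$. So it contains the circle $\{|x|=r-c\}$. Since the
control regions are connected, $\omega=\omega'=\{r-c<|x|<r\}$.
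\end{proof}

\section{Studies of the control problems when $\omega$ is a proper subset}

A {\it word} is a finite sequence $w=((t_1,v_1),\dots,(t_p,v_p))$ with rational
$t_j>0$ and $v_j\in\{0,1\}$. It stands for the signal that takes the values
$v_j$ during successive times $t_j$. Its evolution operator is
$$U_w=e^{-t_p(A+v_p\chi_\omega)}\cdots e^{-t_1(A+v_1\chi_\omega)} .$$
Write $H(z)$ for the closed span of the vectors $U_wz$. The next lemma is the
usual uniqueness argument for cyclic representations.

\begin{Lemma}\label{gns}
Let $0\ne z\in L^2(\Omega)$ and $z'\in L^2(\Omega')$ satisfy
$\langle U_wz,z\rangle=\langle U_w'z',z'\rangle$ for all words $w$. Then the
map $U'_wz'\mapsto U_wz$, extended linearly and by zero on $H(z')^\perp$,
defines a nonzero intertwiner.
\end{Lemma}

\begin{proof}
For any two words, $U_{\tilde w}^*U_w$ is again the operator of a word. So the
map preserves inner products, and it extends to an isometry of $H(z')$ onto
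$H(z)\ne\{0\}$. The two semigroups are self-adjoint and leave $H(z')$
invariant, so they also leave $H(z')^\perp$ invariant. The resulting operator
$T$ intertwines the semigroups at rational times, and hence at all times. Thus
$T(A'+v\chi_{\omega'})=(A+v\chi_\omega)T$ on $D(A')$ for $v=0,1$. Subtraction
gives $T\chi_{\omega'}=\chi_\omega T$.
\end{proof}

We now define the signal $v^*$. Let $w_1,w_2,\dots$ be a list in which every
word occurs infinitely often, and put $\tau_0=0$. Starting at time
$\tau_{j-1}$, let $v^*$ follow the word $w_j$, and call the finishing time
$\theta_j$. Then let $v^*=0$ during a pause of length $\pi_j=j(1+\theta_j)$,
and put $\tau_j=\theta_j+\pi_j$.

\begin{Theorem}\label{record}
Let $(\Omega,\omega)$ and $(\Omega',\omega')$ be admissible pairs in $\R^n$.
Suppose that $n=2$ or that $\omega$ satisfies {\rm(G)}. Let $y$ and $y'$ solve
the corresponding equations (\ref{state}) with $u=0$, $v=v^*$, and nonnegative
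nonzero initial states. If there are points $x_0\in\Omega$ and
$x_0'\in\Omega'$ such that
$$y(x_0,\tau_j)=y'(x_0',\tau_j)\qquad\mbox{for all }j\ge1,$$
then the two pairs are congruent.
\end{Theorem}

\begin{proof}
Since $y\ge0$ and $0\le v^*\le1$, we have
$$\langle y(t),\xi_1\rangle\ge e^{-(\lambda_1+1)t}\langle y_0,\xi_1\rangle>0,
\qquad\|y(t)\|\le e^{-\lambda_1t}\|y_0\| .$$
Put $a_j=\langle y(\tau_j),\xi_1\rangle$. Since
$y(\tau_j)=e^{-\pi_jA}y(\theta_j)$, for each integer $l\ge0$ we get
$$\big\|A^l\big(a_j^{-1}y(\tau_j)-\xi_1\big)\big\|
\le C_l\,e^{\theta_j-(\lambda_2-\lambda_1)\pi_j}\longrightarrow0 .$$
By interior regularity, $y(x_0,\tau_j)=a_j(\xi_1(x_0)+o(1))$, where
$\xi_1(x_0)>0$. Also,
$$a_j=e^{-\lambda_1\pi_j}\langle U_{w_j}y(\tau_{j-1}),\xi_1\rangle .$$
Fix a word $w$, and let $j\to\infty$ through the indices with $w_j=w$. Then
$$\frac{y(x_0,\tau_j)}{y(x_0,\tau_{j-1})}
=e^{-\lambda_1\pi_j}\big(\langle U_w\xi_1,\xi_1\rangle+o(1)\big),
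\qquad\langle U_w\xi_1,\xi_1\rangle>0 .$$
The same formula holds for the second pair. As $\pi_j\to\infty$, we obtain
first $\lambda_1=\lambda_1'$, and then
$\langle U_w\xi_1,\xi_1\rangle=\langle U'_w\xi'_1,\xi'_1\rangle$.
Lemma~\ref{gns} and Theorem~\ref{main} give the conclusion.
\end{proof}

\begin{Remark}
An arbitrarily short time interval suffices if many signals are allowed. Take
$y_0=1$ and observe the total heat $\langle U_w1,1\rangle$. It is analytic in
the durations $t_1,\dots,t_p$, so its values for short words determine its
values for all words. Under the geometric hypotheses of Theorem~\ref{record},
Lemma~\ref{gns} and Theorem~\ref{main} show that these values determine the
pair.
\end{Remark}

The optimal time of $(\cP)$ depends on $y_0$ only through
$z=(\langle y_0,\xi_i\rangle)_{i\le m}\in\R^m$. We denote it by
$t^*(m,k,\bar a,z)\in[0,\infty]$.

\begin{Theorem}\label{times}
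Let $(\Omega,\omega)$ and $(\Omega',\omega')$ be admissible pairs in $\R^n$.
Suppose that $n=2$ or that $\omega$ satisfies {\rm(G)}. The following are
equivalent:

$(i)$ for some choice of eigenbases, the two functions $t^*$ coincide;

$(ii)$ for some choice of eigenbases, $\lambda_i=\lambda_i'$ and
$b_{ij}=b'_{ij}$ for all $i,j$;

$(iii)$ the two pairs are congruent.
\end{Theorem}

\begin{proof}
Assume $(i)$ and take $k=m$. The set $\{z\mid t^*\le t\}$ is the compact convex
set of all vectors with coordinates
$z_i=-\int_0^te^{\lambda_i\tau}\sum_jb_{ij}\alpha_j(\tau)\,d\tau$, where
$|\alpha_j|\le\bar a_j$. Its support function is
$$\eta\longmapsto\sum_{j=1}^m\bar a_j\int_0^t
\Big|\sum_{i=1}^m\eta_ie^{\lambda_i\tau}b_{ij}\Big|\,d\tau .$$
Differentiating in $\bar a_j$ and in $t$, we find that
$|\sum_i\eta_ie^{\lambda_it}b_{ij}|$ is the same for both pairs. Let $\eta$ be
the $j$-th unit vector. Since $b_{jj}>0$ and $b'_{jj}>0$, we get
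$\lambda_j=\lambda_j'$ and $b_{jj}=b'_{jj}$. Next let $t=0$ and let $\eta$ be
arbitrary. The $j$-th columns of the two matrices then agree up to sign, and
the diagonal entries show that the sign is $+$. As $m$ is arbitrary, $(ii)$
follows.

If $(ii)$ holds, then $\xi_i'\mapsto\xi_i$ defines a unitary intertwiner, and
Theorem~\ref{main} gives $(iii)$. Finally, transporting an eigenbasis by a
congruence shows that $(iii)$ implies $(i)$.
\end{proof}

\begin{Theorem}\label{exist}
Let $(\Omega,\omega)$ be admissible, with no symmetry other than the identity.
Suppose that $n=2$ or that $\omega$ satisfies {\rm(G)}. Then $(\cQ)$ has
optimal controls for all $m\ge2$, $k\ge1$, $\bar a_j>0$ and real
$y_0\in L^2(\Omega)$.
\end{Theorem}

\begin{proof}
By Theorem~\ref{main}, every intertwiner of the pair with itself is a scalar.
Put $z=\chi_\omega\xi_1$. By Lemma~\ref{gns}, the orthogonal projection onto
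$H(z)$ is a nonzero intertwiner. Hence $H(z)=L^2(\Omega)$.

We continue as for finite dimensional switched systems \cite{SGL}. For a word
$w$ of total duration $\tau$, let $U_w(\tau,t)$ be its evolution operator from
time $t$ to time $\tau$, and put
$$N_w=\{\eta\in\cS_m^\perp\mid\langle U_w(\tau,t)z,\eta\rangle=0
\mbox{ for all }t\in[0,\tau]\}.$$
Suppose that $0\ne\eta\in N_w$. Then $U_w^*\eta\ne0$, so
$\langle U_{\tilde w}z,U_w^*\eta\rangle\neq0$ for some word $\tilde w$. Placing
$\tilde w$ before $w$ strictly decreases $N_w$. Hence $N_w=\{0\}$ for some $w$.

For this signal, and for $u=\alpha_1\xi_1$ and $y_0=0$, the linear map
$\alpha_1\mapsto(\langle y(\tau),\xi_i\rangle)_{i\le m}$ sends
$L^\infty(0,\tau)$ onto $\R^m$. So every sufficiently small state can be
steered to $\cS_m$ with $|\alpha_1|\le\bar a_1$. Every state becomes small if
one waits, and thus the infimum in $(\cQ)$ is finite.

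Take a minimizing sequence. On a fixed bounded time interval, a subsequence of
the controls converges weakly-star. By the Aubin--Lions lemma, we may assume
that the states converge in $L^2(L^2(\Omega))$ and in $C(H^{-1}(\Omega))$. We
can therefore pass to the limit in (\ref{state}) and in the terminal
condition. The limit control is optimal.
\end{proof}

\section{Further studies on the condition (G)}

We first show that (G) is generic. We then show that it cannot simply be
omitted from Theorems~\ref{main} and~\ref{record} in higher dimensions.

\begin{Remark}\label{generic}
Condition (G) is stable under $C^3$-small perturbations of $\partial\omega$. It
can also be achieved by an arbitrarily $C^\infty$-small perturbation near any
point. To see this, write $\partial\omega$ as the graph of a function $g$ over
its tangent plane. First perturb the Hessian of $g$ at the origin so that its
eigenvalues are nonzero and distinct. In principal coordinates,
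$e_j\kappa_i$ equals $\partial_i^2\partial_jg(0)$ up to a common sign. These
$(n-1)^2$ derivatives can be varied independently, so their matrix can be made
invertible with nonzero diagonal.
\end{Remark}

\begin{Theorem}\label{counter}
For $n=3$ and for $n=16$, there are two non-congruent admissible pairs in
$\R^n$ with a nonzero intertwiner. For suitable points and positive initial
states, $y(x_0,\cdot)=y'(x_0',\cdot)$ for $u=0$ and every piecewise constant
$v$. For $n=16$, both domains can be taken smooth and convex, and both control
regions can be taken to be the same ball.
\end{Theorem}

\begin{proof}
For $n=3$ and $a>0$, take
$$\Omega_a=\{a<|x|<a+3\},\qquad\omega_a=\{a+1<|x|<a+2\}.$$
The substitution $y=|x|^{-1}\zeta(|x|-a,t)$ turns the radial part of
(\ref{state}) into a heat equation on $(0,3)$ that does not depend on $a$. This
identifies the radial subspaces for two values of $a$, and extension by zero
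gives an intertwiner. Start from the same positive $\zeta(\cdot,0)$. The
records at $|x|=a+3/2$ are proportional, and they agree after one initial state
is rescaled.

For $n=16$ we use the two non-congruent isoparametric families with
multiplicities $(4,3)$ of Ferus, Karcher and M\"unzner \cite{FKM}. They are given
by homogeneous quartics $F$ and $F'$ on $\R^{16}$ that are not orthogonally
equivalent and that both satisfy
$$|\nabla F|^2=16|x|^6,\qquad\Delta F=-8|x|^2 .$$
For small $\eta>0$, put
$$\Omega=\{|x|^4+\eta F<1\},\qquad\Omega'=\{|x|^4+\eta F'<1\},\qquad
\omega=\omega'=\{|x|<1/2\}.$$
The domains are smooth and convex. A congruence would be orthogonal and would
carry $F$ to $F'$, so there is none.

On the unit sphere $S$, both quartics satisfy
$$\Delta_SF^j=16j(j-1)(1-F^2)F^{j-2}-j(8+72F)F^{j-1}.$$
Integration shows recursively that $\int_SF^j=\int_SF'^j$ for all $j$. So the
map $p(F')\mapsto p(F)$, for polynomials $p$, is an isometry in $L^2(S)$. Its
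domain is spanned by spherical harmonics and is invariant under multiplication
by $F'$. Extend the map by zero on the orthogonal complement, and apply it on
every sphere centered at $0$. We obtain a bounded operator $T$ on
$L^2(\R^{16})$ that commutes with $\Delta$ and satisfies
$T\varphi(|x|,F')=\varphi(|x|,F)T$ for bounded Borel $\varphi$.

Hence $T$ maps $C_c^\infty(\Omega')$ into $C_c^\infty(\Omega)$, and $T^*$ does
the reverse. It follows that $T$ intertwines the Dirichlet Laplacians, and so it
is an intertwiner. Moreover $T\chi_{\Omega'}=\chi_\Omega$, and $T$ preserves
spherical means about $0$. The solutions with initial state $1$ therefore have
the same value at the origin at all times.
\end{proof}

\begin{Remark}
Connectedness of the control regions is needed in Theorem~\ref{main}, even in
the plane. Reflect a rectangle $\Omega'$ and its control region in one side,
and let $(\Omega,\omega)$ be the doubled pair. Odd extension is then a nonzero
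intertwiner.
\end{Remark}

\begin{Remark}
We leave two questions open. First, the three dimensional example above has
disconnected $\partial\omega$. We do not know whether Theorem~\ref{record} holds
without (G) when $n=3$ and both control regions have connected boundaries.
Second, the intertwiners in Theorem~\ref{counter} are not invertible, so they do
not contradict Theorem~\ref{times}. We do not know whether the numbers
$\lambda_i$ and $b_{ij}$ determine every admissible pair in every dimension.
\end{Remark}

\end{document}
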